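# Path Consistency of Split LBI: A Dual Descent Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split LBI is an iterative regularization path for parameters that are sparse after a linear transform. Huang, Sun, Xiong and Yao proved that, when stopped early, it has no false positives, recovers the signs of strong signals, and obeys $\ell_2$ error bounds. We give a short proof of this theorem, covering the iteration, its continuous limit and their projected versions, with the same or better constants. On the true support the algorithm is gradient descent in a dual variable, and one elementary estimate for that descent yields both the signs and the error bounds. No Bihari-type inequality or Schur complement is needed. We also obtain a short proof of their comparison with generalized Lasso.

## 1. Introduction

We wish to estimate $\beta^\star\in\mathbb R^p$, and the signs of its transform, in the model
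$$y=X\beta^\star+\epsilon,\qquad \gamma^\star=D\beta^\star,\qquad S=\operatorname{supp}(\gamma^\star),\quad s=|S|\ge1. \tag{1.1}$$
The matrices $X\in\mathbb R^{n\times p}$ and $D\in\mathbb R^{m\times p}$ are known, and $m\ge2$. The noise has independent entries with $\mathbb E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

The standard convex estimator is generalized Lasso (Tibshirani and Taylor, 2011), whose sign recovery was analyzed by Vaiter et al. (2013). Huang et al. (2016, 2017) proposed instead to combine variable splitting with the Linearized Bregman Iteration (LBI) of Yin et al. (2008). We refer to their 2017 paper as [HSXY]. Our purpose is to simplify the proof of its path consistency theorem.

### 1.1. Split LBI and Its Limit Dynamics

Fix $\nu,\kappa,\alpha>0$ and put
$$\ell(\beta,\gamma)=\frac1{2n}\|y-X\beta\|^2+\frac1{2\nu}\|\gamma-D\beta\|^2 .$$
Let $\mathcal S(z)=\operatorname{sign}(z)\max(|z|-1,0)$, acting on each coordinate. *Split LBI* starts at zero and iterates
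$$\beta_{k+1}=\beta_k-\kappa\alpha\nabla_\beta\ell(\beta_k,\gamma_k),\qquad z_{k+1}=z_k-\alpha\nabla_\gamma\ell(\beta_k,\gamma_k),\qquad \gamma_{k+1}=\kappa\mathcal S(z_{k+1}). \tag{1.2}$$
*Split LBISS* is the solution, also started at zero, of
$$\dot\beta=-\kappa\nabla_\beta\ell(\beta,\gamma),\qquad \dot z=-\nabla_\gamma\ell(\beta,\gamma),\qquad \gamma=\kappa\mathcal S(z). \tag{1.3}$$
The substitution $z=\rho+\gamma/\kappa$ with $\rho\in\partial\|\gamma\|_1$ turns (1.3) into the differential inclusion of [HSXY]. In the variables $(\beta,z)$ it is an ODE with a globally Lipschitz right side. Its solution is therefore unique, and its Euler scheme (1.2) converges to it on bounded time intervals as $\alpha\to0$.

### 1.2. Earlier Proofs and the Dual Argument

Osher et al. (2016) established path consistency for ordinary LBI. They first show that the path agrees for a long time with an *oracle path* confined to $S$. They then control a Bregman potential along that path by a generalized Bihari inequality.

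[HSXY] follows this plan. Its inequality involves a comparison function with three pieces. It is integrated over four ranges to obtain the signs, integrated again for the $\ell_2$ error, and then reworked in discrete time. The splitting is handled through a Schur complement and two nested singular value decompositions. The extension to general losses by Huang and Yao (2018) retains the Bihari inequality. Direct analyses of early-stopped mirror descent are available (Vaškevičius et al., 2020; Paik et al., 2025), but they address risk rather than signs.

We keep the reduction to an oracle path, which is a dynamic form of the witness argument of Wainwright (2009). We analyze that path with three known ideas from optimization.

1. LBI is gradient descent on a dual function (Yin, 2010). See Burger et al. (2016) for the analogous view of inverse scale space flows.
2. Shrinkage satisfies a secant inequality, which makes the dual iterates converge linearly (Lai and Yin, 2013).
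3. Along a convex gradient flow, the gradient at time $t$ is at most the initial distance to a minimizer divided by $t$ (Brézis, 1973). For related discrete estimates, see Diakonikolas and Wang (2021).

Our observation is that these combine into a single estimate, Lemma 1, which replaces the whole Bihari argument. Two short facts about the quadratic loss, Lemmas 2 and 3, replace the matrix calculations. We prove each ingredient in the form needed, and assume no result of [HSXY].

### 1.3. Paper Organization

Section 2 gives the assumptions and the comparison with generalized Lasso. Section 3 states the consistency theorems and checks that they contain those of [HSXY]. Section 4 introduces the dual descent, and Section 5 concludes. The consistency proof is completed in Appendices A, C and D. Appendix B treats the comparison and is independent of them.

### 1.4. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\dagger$ denotes the pseudoinverse. We write $\|x\|_Q^2=x^TQx$ and $X^*=X^T/n$, and $(b;c)$ is a stacked vector.

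The matrix $D_J$ consists of the rows of $D$ indexed by $J$, and $P_J$ is the orthogonal projector onto $\ker D_{J^c}$. For $c\in\mathbb R^S$, the vector $\bar c\in\mathbb R^m$ is its extension by zero. The $j$th coordinate vector is $\mathbf 1_j$, and $\gamma^\star_{\min}=\min_{j\in S}|\gamma^\star_j|$.

## 2. Assumptions and Comparisons

### 2.1. Basic Assumptions

As in [HSXY], we take $\beta^\star$ in $\mathcal L=\operatorname{Im}X^T+\operatorname{Im}D^T$ for identifiability. Both paths keep $\beta$ in $\mathcal L$, each $P_J$ preserves $\mathcal L$, and $X,D$ vanish on $\mathcal L^\perp$. Passing to an orthonormal basis of $\mathcal L$, we may therefore assume
$$\ker X\cap\ker D=\{0\}.$$

Let the nonzero singular values of $D$ lie in $[\lambda_D,\Lambda_D]$, where $\lambda_D>0$, and let $\|X\|\le\sqrt n\Lambda_X$. Put $r'=\dim X(\ker D)=\dim\ker D$. Let $\lambda_1$ be the least singular value of $X/\sqrt n$ on $\ker D$, with $\lambda_1=\infty$ if $r'=0$. We abbreviate
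$$\mu=\frac{\Lambda_X}{\lambda_D},\qquad K=\frac1{\lambda_D}\Big(1+\frac{\Lambda_X}{\lambda_1}\Big),\qquad \delta=2\sigma\sqrt{\frac{\log m}{n}} .$$

Let $H$ be the Hessian of $\ell$, and let $G$ be its principal submatrix on the coordinates $(\beta;\gamma_S)$. Explicitly,
$$G(b;c)=\Big(X^*Xb+\frac{D^T(Db-\bar c)}{\nu};\ \frac{c-D_Sb}{\nu}\Big),\qquad \|(b;c)\|_G^2=\frac{\|Xb\|^2}{n}+\frac{\|Db-\bar c\|^2}{\nu}. \tag{2.1}$$

**Assumption 1 (Restricted Strong Convexity).** The quadratic form of $X^*X$ is positive definite on $\ker D_{S^c}$.

If the form in (2.1) vanishes, then $Xb=0$, $D_{S^c}b=0$ and $c=D_Sb$. Assumption 1 thus gives $G\succ0$. Throughout, $\lambda_H$ is any positive number such that
$$G\succeq\lambda_HI. \tag{2.2}$$
This includes the choice $\lambda_H=C/(1+\nu)$ in [HSXY]. Such a $C$ exists because $G(\nu)\succeq G(1)/(1+\nu)$.

**Assumption 2 (Irrepresentable Condition).** For some $\eta\in(0,1]$,
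$$\operatorname{irr}(\nu):=\sup_{\rho\in[-1,1]^s}\big\|H_{S^c,(\beta,S)}\,G^{-1}(0;\rho)\big\|_\infty\le1-\eta .$$

We use this condition one row at a time. For $j\in S^c$, define $a_j=(b_j;c_j)$ by
$$Ga_j=(-D_j^T/\nu;\,0). \tag{2.3}$$
The right side is the transpose of the $j$th row of $H_{S^c,(\beta,S)}$. Hence $\operatorname{irr}(\nu)=\max_{j\in S^c}\|c_j\|_1$.

### 2.2. Comparison with Generalized Lasso

Let the columns of $W$ be an orthonormal basis of $\ker D_{S^c}$, and set
$$\Omega=(D_{S^c}^\dagger)^T\big(X^*XW(W^TX^*XW)^{-1}W^T-I\big)D_S^T,$$
$$\mathrm{ic}_0=\|\Omega\|_\infty,\qquad \mathrm{ic}_1=\min_{u\in\ker D_{S^c}^T}\|\Omega\operatorname{sign}(\gamma_S^\star)-u\|_\infty .$$
The criterion of Vaiter et al. (2013) for generalized Lasso is $\mathrm{ic}_1<1$. The following result is Theorem 1 of [HSXY]. We derive it from (2.3) in Appendix B.

**Theorem 1 (Comparison of the conditions).** Under Assumption 1, $\operatorname{irr}(\nu)$ has limits as $\nu\to0$ and as $\nu\to\infty$. The first equals $\mathrm{ic}_0$, and $\mathrm{ic}_0\ge\mathrm{ic}_1$. The second is zero exactly when $\ker X\subseteq\ker D_S$.

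## 3. Path Consistency of Split LBISS and Split LBI

### 3.1. Consistency Theorems

Set
$$\bar\tau=\frac{\eta}{8\sigma\mu}\sqrt{\frac n{\log m}}=\frac{\eta}{4\mu\delta},\qquad R=\frac{\Lambda_X\|\beta^\star\|+2\sigma}{\sqrt{\lambda_H}} .$$
We state the results for both paths together.

- For Split LBI, assume $\kappa\alpha\|H\|<2$ and $\alpha<\bar\tau$. Index the $k$th iterate by the time $t=k\alpha$, and stop at $\bar t=\alpha\lfloor\bar\tau/\alpha\rfloor$.
- For Split LBISS, put $\alpha=0$ and $\bar t=\bar\tau$.

In both cases define
$$\lambda'=\lambda_H\Big(1-\frac{\kappa\alpha\|H\|}2\Big),\qquad \omega=\frac1{\lambda'\bar t}\le\frac{8\sigma\mu}{\eta\lambda'(1-\alpha/\bar\tau)}\sqrt{\frac{\log m}n}. \tag{3.1}$$

**Theorem 2 (Consistency of Split LBISS and Split LBI).** Let Assumptions 1 and 2 hold, and let
$$\kappa\ge5(1+K)R/\eta. \tag{3.2}$$
There is an event of probability at least $1-6/m-e^{-4n/5}$ on which all of the following hold.

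1. *No false positives:* $\operatorname{supp}\gamma(t)\subseteq S$ at all times $t\le\bar\tau$.
2. *Sign consistency of $\gamma$:* if $\gamma^\star_{\min}\ge3(1+\log s)\,\omega$, then $\operatorname{sign}\gamma(\bar t)=\operatorname{sign}\gamma^\star$.
3. *$\ell_2$ error of $\gamma$:* $\|\gamma(\bar t)-\gamma^\star\|\le\frac32\sqrt s\,\omega$.
4. *$\ell_2$ error of $\beta$:*
$$\|\beta(\bar t)-\beta^\star\|\le\tfrac32(1+K)\sqrt s\,\omega+\frac{\sqrt{r'}\,\delta}{\lambda_1}+2\nu\sigma\mu K .$$

The last term does not decay with $n$. It disappears when $\beta(\bar t)$ is projected according to the selected support.

**Theorem 3 (Consistency of the revised estimators).** In the setting of Theorem 2, put $\hat S=\operatorname{supp}\gamma(\bar t)$ and $\tilde\beta=P_{\hat S}\beta(\bar t)$. The following hold on the same event.

1. *Sign consistency of $D\tilde\beta$:* if $\gamma^\star_{\min}\ge3\max\{1+\log s,\ \Lambda_D/\lambda_D\}\,\omega$, then $\operatorname{sign}(D\tilde\beta)=\operatorname{sign}\gamma^\star$.
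2. *$\ell_2$ error of $\tilde\beta$:*
$$\|\tilde\beta-\beta^\star\|\le\tfrac32\sqrt s\,\omega+\Big(\frac K{\sqrt{\lambda_H}}+\frac1{\lambda_1}\Big)\sqrt{r'}\,\delta+\big\|D_{\hat S^c}^\dagger D_{\hat S^c}\beta^\star\big\| .$$
The last term vanishes if $\hat S\supseteq S$.

### 3.2. Relation to the Original Statements

Theorems 2 and 3 contain Theorems 4–7 of [HSXY]. The stopping time is the same, and our failure probability is smaller. To compare the rest we use $\lambda'\le\lambda_H$ and $\sqrt{\lambda_H}\le\min(\Lambda_X,\mu)$, which is proved in Lemma 2.

**Remark 1 (The parameter $\kappa$).** In our notation, [HSXY] assumes
$$\kappa\ge\frac{4(1+K)}\eta\left[1+\sqrt{\frac{2(1+\nu\Lambda_X^2+\Lambda_D^2)}{\lambda'\nu}}\right]\left[(1+\Lambda_D)\|\beta^\star\|+\frac{2\sigma\mu(1+K)}{\lambda'}+\frac{2\sigma}{\lambda_1}\right].$$
The first bracket is at least $\sqrt2\Lambda_X/\sqrt{\lambda_H}\ge\sqrt2$. The second is at least $\|\beta^\star\|+2\sigma/\sqrt{\lambda_H}$. Their product is at least $\sqrt2R$, and (3.2) follows because $4\sqrt2>5$.

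**Remark 2 (The error bounds).** By (3.1), the term $\frac32\sqrt s\,\omega$ carries the numerical constant $12$. In the counterparts of Theorem 2(3) and 2(4), [HSXY] has $42$, and the other terms agree. In the counterpart of Theorem 3(2), it has $80(1+\Lambda_D/\lambda_D^2)$. That bound also has $\mu K/\lambda'\ge K/\sqrt{\lambda_H}$ in the second term, and a factor $2$ on the last.

**Remark 3 (The signal strength).** For its sign statements, [HSXY] assumes $5\alpha<\bar\tau$ and
$$\gamma^\star_{\min}\ge\frac{2}{\lambda'(\bar\tau-5\alpha)}\cdot\frac{\Lambda_D}{\lambda_D}\big(2\log s+5+\log(8\Lambda_D)\big). \tag{3.3}$$
Its proof treats $\log(8\Lambda_D)$ as nonnegative, which can always be arranged because $\Lambda_D$ is only an upper bound. We read (3.3) with this convention. It then gives $\gamma^\star_{\min}\ge(\Lambda_D/\lambda_D)(4\log s+10)\,\omega$, which implies both of our signal conditions.

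Some such convention is necessary for (3.3). Take $X=\sqrt nI$, $D=\Lambda_DI$, $\Lambda_D=e^{-6}/8$ and $s=1$. The assumptions hold and the threshold is negative. Yet under Gaussian noise the signals $\beta^\star=\pm x\mathbf 1_1$ become indistinguishable as $x\to0$. Theorems 2 and 3 themselves need no convention on $\Lambda_D$.

## 4. Proof Ideas for the Path Consistency Theorems

Restrict $\ell$ to $\gamma_{S^c}=0$, and write $\theta=(\beta;\gamma_S)$ and $\theta^\star=(\beta^\star;\gamma_S^\star)$. The restricted loss has a unique minimizer, the *oracle estimator* $\theta^o=(\beta^o;\gamma^o_S)$. Its gradient is $G(\theta-\theta^o)$, and
$$G\theta^o=(X^*y;0),\qquad G(\theta^o-\theta^\star)=(X^*\epsilon;0). \tag{4.1}$$

The dual variable is $w=(\beta/\kappa;z_S)$. We recover $\theta$ from it through the map $\phi(u;v)=\kappa\,(u;\mathcal S(v))$. Every $w\in\mathbb R^{p+s}$ can be written as
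$$w=(0;\rho)+\phi(w)/\kappa,\qquad \|\rho\|_\infty\le1, \tag{4.2}$$
where $\rho_j=\operatorname{sign}\phi_j(w)$ for each $j\in S$ with $\phi_j(w)\ne0$. Holding $\gamma_{S^c}$ at zero in (1.2) gives the *oracle iteration*
$$w_0=0,\qquad\theta_k=\phi(w_k),\qquad w_{k+1}=w_k-\alpha G(\theta_k-\theta^o). \tag{4.3}$$

Now put
$$w^o=(0;\operatorname{sign}\gamma_S^o)+\frac{\theta^o}\kappa,\qquad f(w)=\frac{\|\phi(w)\|^2-\|\theta^o\|^2}{2\kappa}-\langle\theta^o,w-w^o\rangle .$$
Then $\phi(w^o)=\theta^o$ and $\nabla f=\phi-\theta^o$. The map $\phi$ acts coordinatewise by nondecreasing $\kappa$-Lipschitz functions. So $f$ is convex, has a $\kappa$-Lipschitz gradient, and attains its minimum $0$ at $w^o$.

Thus (4.3) is gradient descent on $f$ in the norm $\|\cdot\|_{G^{-1}}$, and *the error $\theta_k-\theta^o$ is the gradient $\nabla f(w_k)$*. This leads to the following estimate, proved in Appendix C.

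**Lemma 1 (Dual descent).** Suppose $\kappa\alpha\|H\|<2$ and $\gamma^o_{\min}:=\min_{j\in S}|\gamma_j^o|\le\kappa$. Then $\|\theta_k-\theta^o\|_G$ is nonincreasing in $k$, and for $t=k\alpha>0$,
$$\frac{\|\theta_k-\theta^o\|_G}{\sqrt{\lambda_H}}\le\frac{\|w^o\|}{\lambda't}\,\min\Big\{1,\ 2e^{-\lambda'\gamma^o_{\min}t/6}\Big\}. \tag{4.4}$$

Under (3.2), the initial dual distance $\|w^o\|$ is at most $\frac65\sqrt s$ with high probability, however unequal the entries of the signal are. The first branch of (4.4) then gives the $\ell_2$ rate $\sqrt s\,\omega$. The second cancels the factor $\sqrt s$ once $\gamma^o_{\min}\ge3\omega\log s$, and this gives the signs. Finally, pairing (4.3) with the vectors $a_j$ shows that Split LBI coincides with the oracle iteration up to time $\bar\tau$.

## 5. Conclusion

The sign and error guarantees of Split LBI follow from one gradient estimate in the dual variable. The estimate holds for every step size with $\kappa\alpha\|H\|<2$ and passes to the continuous limit, so a single proof serves both paths. It leaves open whether the factor $\log s$ in the signal condition is necessary.

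## Appendix A. Technical Lemmas

**Lemma 2 (Coercivity).** Every $\theta=(b;c)$ satisfies
$$\sqrt{\lambda_H}\,\max\{\|\theta\|,\|Db\|\}\le\|\theta\|_G .$$
Moreover, $\sqrt{\lambda_H}\le\min(\Lambda_X,\mu)$.

*Proof.* The bound on $\|\theta\|$ is (2.2). Put $Q=\|(b;D_Sb)\|_G^2$, so that $\|D_{S^c}b\|^2/\nu\le Q\le\|\theta\|_G^2$. Since $D_S\ne0$, we may assume by continuity that $D_Sb\ne0$. With $x=\|Db\|^2/\|D_Sb\|^2\ge1$,
$$\lambda_Hx\|Db\|^2=\lambda_H\|xD_Sb\|^2\le\|(b;xD_Sb)\|_G^2=Q+(x-1)\frac{\|D_{S^c}b\|^2}\nu\le xQ .$$
This proves the bound on $\|Db\|$.

For the last claim, let $b\ne0$ be the component of $\beta^\star$ orthogonal to $\ker D$, and let $c=D_Sb$. Then $\|\theta\|_G\le\Lambda_X\|b\|$, while $\|\theta\|\ge\|b\|$ and $\|Db\|\ge\lambda_D\|b\|$. ∎

**Lemma 3 (Normal equation).** Let $\Pi$ be the orthogonal projector onto $X(\ker D)$. If $\nu X^*(Xb-e)+D^T(Db-g)=0$, then
$$\|b\|\le K\|Db\|+\frac{\|\Pi e\|}{\lambda_1\sqrt n},\qquad \|Xb-\Pi e\|\le\sqrt n\,\mu\|Db\|,\qquad \|Db\|\le\|g\|+\frac{\nu\mu\|e\|}{\sqrt n}.$$

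*Proof.* Write $b=u+v$ with $v\in\ker D$ and $u\perp\ker D$. Then $\|u\|\le\|Db\|/\lambda_D$ and $\|Xu\|\le\sqrt n\mu\|Db\|$. Pairing the equation with vectors of $\ker D$ gives $\Pi(Xb-e)=0$, so
$$Xv=\Pi(e-Xu),\qquad Xb-\Pi e=(I-\Pi)Xu .$$
Since $\|Xv\|\ge\lambda_1\sqrt n\|v\|$ when $v\ne0$, the first two bounds follow. Pairing the equation with $u$ gives
$$\|Db\|^2=\langle g,Db\rangle+\frac\nu n\big\langle Xu,(I-\Pi)(e-Xu)\big\rangle\le\|g\|\,\|Db\|+\frac\nu n\|Xu\|\,\|e\| ,$$
which yields the third. ∎

The next bounds are standard.

**Lemma 4 (Concentration).** For a fixed matrix $B$, the probability that $\|B\epsilon\|>\sqrt n\,\|B\|_F\,\delta$ is at most $2m^{-3/2}$. It is at most $2m^{-2}$ if $B$ has one row. Also, $\mathbb P(\|\epsilon\|>2\sigma\sqrt n)\le e^{-4n/5}$.

*Proof.* For a unit vector $u$, the variable $\xi=\langle u,\epsilon\rangle/\sigma$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/2}$. Chernoff's bound gives the one-row case. For an independent standard normal $Z$,
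$$\mathbb Ee^{3\xi^2/8}=\mathbb Ee^{\sqrt3Z\xi/2}\le\mathbb Ee^{3Z^2/8}=2 .$$
If $B\ne0$, then $\|B\epsilon\|^2/(\sigma^2\|B\|_F^2)$ is a convex combination of such variables $\xi^2$. Jensen's and Markov's inequalities give the bound $2m^{-3/2}$. By independence and Markov's inequality, the last probability is at most $2^ne^{-3n/2}\le e^{-4n/5}$. ∎

## Appendix B. Proof of the Comparison Theorem

*Proof of Theorem 1.* Write $A=X^*X$ and $E=D_{S^c}$. By (2.1), equation (2.3) says that $c_j=D_Sb_j$ and $(\nu A+E^TE)b_j=-D_j^T$. Hence
$$\operatorname{irr}(\nu)=\|(D_SB_\nu)^T\|_\infty,\qquad\text{where }(\nu A+E^TE)B_\nu=E^T. \tag{B.1}$$
Assumption 1 gives $A+E^TE\succ0$. Choose a basis $(v_i)$ that is orthonormal for this form and diagonalizes the form $E^TE$. With $\zeta_i=\|Ev_i\|^2\in[0,1]$,
$$B_\nu=\sum_{\zeta_i>0}\frac{v_i(Ev_i)^T}{\nu(1-\zeta_i)+\zeta_i}.$$
Both limits $B_0$ and $B_\infty$ therefore exist.

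The vectors $v_i$ with $\zeta_i=1$ span $\ker X$, and their images $Ev_i$ are orthonormal. So $B_\infty=\sum_{\zeta_i=1}v_i(Ev_i)^T$ has range $\ker X$. Thus $D_SB_\infty=0$ exactly when $\ker X\subseteq\ker D_S$.

From (B.1) we get $E^TEB_0=E^T$, so $B_0=E^\dagger+WZ$ for some matrix $Z$. Multiplying (B.1) by $W^T$ gives $W^TAB_\nu=0$ for every $\nu>0$, and hence $Z=-(W^TAW)^{-1}W^TAE^\dagger$. It follows that $(D_SB_0)^T=-\Omega$. Finally, $\mathrm{ic}_1\le\mathrm{ic}_0$ follows by taking $u=0$. ∎

## Appendix C. Proof on the Oracle Iteration

*Proof of Lemma 1.* We first record two inequalities, valid for all $w,w'$:
$$\|\phi(w)-\phi(w')\|^2\le\kappa\,\langle\phi(w)-\phi(w'),w-w'\rangle, \tag{C.1}$$
$$\tfrac13\gamma^o_{\min}\|w-w^o\|^2\le\langle\phi(w)-\theta^o,w-w^o\rangle. \tag{C.2}$$
The first holds because each coordinate of $\phi$ is nondecreasing and $\kappa$-Lipschitz.

The second is a form of the secant inequality of Lai and Yin (2013). To prove it, assume $\gamma^o_{\min}>0$ and decompose $w$ as in (4.2). If $j\in S$ and $\rho_j\ne\operatorname{sign}\gamma^o_j$, then $\phi_j(w)\gamma_j^o\le0$, so $|\phi_j(w)-\gamma_j^o|\ge\gamma^o_{\min}$. Hence every $j\in S$ satisfies
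$$\gamma^o_{\min}|\rho_j-\operatorname{sign}\gamma^o_j|\le2|\phi_j(w)-\gamma_j^o| .$$
Since $\gamma^o_{\min}\le\kappa$, it follows that $\gamma^o_{\min}|w_j-w^o_j|\le3|\phi_j(w)-\theta_j^o|$ in all $p+s$ coordinates. By monotonicity the two differences have a nonnegative product. Multiplying by $|w_j-w_j^o|$ and summing gives (C.2).

Now put
$$d_k=\theta_k-\theta^o,\qquad V_k=\|w_k-w^o\|_{G^{-1}}^2,\qquad h=\alpha(1-\kappa\alpha\|H\|/2).$$
Recall that $w_{k+1}-w_k=-\alpha Gd_k$ and $\|G\|\le\|H\|$. Expanding squares and applying (C.1), we obtain
$$V_{k+1}-V_k=-2\alpha\langle d_k,w_k-w^o\rangle+\alpha^2\|d_k\|_G^2\le-2h\langle d_k,w_k-w^o\rangle, \tag{C.3}$$
$$\|d_{k+1}\|_G^2-\|d_k\|_G^2=-\frac2\alpha\langle w_{k+1}-w_k,\theta_{k+1}-\theta_k\rangle+\|\theta_{k+1}-\theta_k\|_G^2\le0. \tag{C.4}$$
Inequality (C.4) is the asserted monotonicity. Since $\nabla f$ is $\kappa$-Lipschitz, we also have
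$$f(w_{k+1})-f(w_k)\le-\alpha\|d_k\|_G^2+\frac{\kappa\alpha^2}2\|Gd_k\|^2\le-h\|d_k\|_G^2. \tag{C.5}$$

Let $i\le k$. Use convexity, and then sum (C.5) from $i$ to $k$, applying (C.4) and $f\ge0$. This gives
$$\langle d_i,w_i-w^o\rangle\ge f(w_i)\ge h(k+1-i)\|d_k\|_G^2 .$$
Summing (C.3) over $l\le i\le k$ now yields
$$V_l\ge h^2(k+1-l)^2\|d_k\|_G^2\qquad(0\le l\le k). \tag{C.6}$$

On the other hand, $\|w_i-w^o\|^2\ge\lambda_HV_i$ and $h\lambda_H=\alpha\lambda'$. So (C.2) and (C.3) give $V_{i+1}\le(1-\frac23\alpha\lambda'\gamma^o_{\min})V_i$, and therefore
$$V_l\le e^{-2l\alpha\lambda'\gamma^o_{\min}/3}\,\|w^o\|^2/\lambda_H. \tag{C.7}$$
Together, (C.6) and (C.7) show that
$$\frac{\|d_k\|_G}{\sqrt{\lambda_H}}\le\frac{\|w^o\|}{\lambda'\alpha(k+1-l)}\,e^{-l\alpha\lambda'\gamma^o_{\min}/3}.$$
The choices $l=0$ and $l=\lceil k/2\rceil$ give (4.4). ∎

## Appendix D. Proof on Consistency of Split LBISS and Split LBI

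*Proof of Theorems 2 and 3.* We may assume $m>6$, since otherwise the probability bound is vacuous.

**Step 1: the noise.** Let $j\in S^c$. By (2.1) and (2.3), Lemma 3 applies to $b_j$ with $e=0$ and $g=\bar c_j-\mathbf 1_j$. Assumption 2 gives $\|c_j\|\le\|c_j\|_1\le1$, so $\|Db_j\|\le\|g\|\le\sqrt2$. Consequently,
$$\|a_j\|\le\sqrt2(1+K),\qquad\|Xb_j\|\le\sqrt{2n}\,\mu. \tag{D.1}$$

By (2.1), $|\langle\theta,(X^*e;0)\rangle|\le\|\theta\|_G\|e\|/\sqrt n$ for all $\theta$ and $e$. So (4.1) gives
$$\|\theta^o\|_G\le\|y\|/\sqrt n,\qquad\|\theta^o-\theta^\star\|_G\le\|\epsilon\|/\sqrt n. \tag{D.2}$$
Put $\Delta=\beta^o-\beta^\star$. By (4.1), Lemma 3 also applies to $\Delta$, with $e=\epsilon$ and $g=\overline{\gamma_S^o}-\gamma^\star$. Together with (D.2) and Lemma 2, this shows that for every $\epsilon\in\mathbb R^n$,
$$\max\{\|\theta^o-\theta^\star\|,\|D\Delta\|\}\le\frac{\|\epsilon\|}{\sqrt{n\lambda_H}},\qquad\|\Delta\|\le\Big(\frac K{\sqrt{\lambda_H}}+\frac1{\lambda_1}\Big)\frac{\|\epsilon\|}{\sqrt n}. \tag{D.3}$$
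Since $\theta^o-\theta^\star$ is linear in $\epsilon$, these are operator norm bounds for deterministic linear maps.

The projector $P_S$ has rank $\dim\ker D_{S^c}\le s+r'$. Hence the Frobenius norm of $\epsilon\mapsto P_S\Delta$ is at most $\sqrt s+\sqrt{r'}$ times the operator norm of $\epsilon\mapsto\Delta$. Also, $P_S$ fixes $\ker D$, so discarding the component of $b$ in $\ker D$ gives
$$\|DP_Sb\|\le(\Lambda_D/\lambda_D)\|Db\|\qquad(b\in\mathbb R^p). \tag{D.4}$$

Let $\mathcal E$ be the event on which
$$\|\epsilon\|\le2\sigma\sqrt n,\qquad\|\Pi\epsilon\|\le\sqrt{nr'}\,\delta,\qquad\|P_S\Delta\|\le\frac{\sqrt s\,\delta}{\sqrt{\lambda_H}}+\Big(\frac K{\sqrt{\lambda_H}}+\frac1{\lambda_1}\Big)\sqrt{r'}\,\delta, \tag{D.5}$$
$$\max_{j\in S^c}\frac{|\langle Xb_j,\epsilon\rangle|}n\le\sqrt2\mu\delta,\qquad\|\gamma^o_S-\gamma^\star_S\|_\infty\le\frac\delta{\sqrt{\lambda_H}},\qquad\|D_SP_S\Delta\|_\infty\le\frac{\Lambda_D}{\lambda_D}\frac\delta{\sqrt{\lambda_H}}. \tag{D.6}$$
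Apply Lemma 4 to the three vectors in (D.5) and the $m+s$ scalars in (D.6), using (D.1), (D.3) and (D.4). We obtain
$$\mathbb P(\mathcal E^c)\le e^{-4n/5}+4m^{-3/2}+2(m+s)m^{-2}\le e^{-4n/5}+6/m .$$

The event $\mathcal E$ does not depend on $\alpha$, and we work on it from now on. By (D.2), (3.2) and Lemma 2,
$$\|\theta^o\|\le\frac{\|\theta^o\|_G}{\sqrt{\lambda_H}}\le R\le\frac\kappa5,\qquad\|w^o\|\le\frac65\sqrt s,\qquad\frac\delta{\sqrt{\lambda_H}}\le\frac{\mu\delta}{\lambda_H}=\frac\eta{4\lambda_H\bar\tau}\le\frac\omega4. \tag{D.7}$$

**Step 2: no false positives.** Consider Split LBI first. Lemma 1 applies by (D.7). Its monotonicity statement gives $\|\theta_k-\theta^o\|_G\le\|\theta^o\|_G$, so $\|\theta_k\|\le2R$.

We show by induction that, whenever $k\alpha\le\bar\tau$,
$$(\beta_k/\kappa;z_{k,S})=w_k\qquad\text{and}\qquad\gamma_{k,S^c}=0 .$$
Both identities hold at $k=0$. If they hold at all indices below $k$, the first holds at $k$ because the two updates agree. For $j\in S^c$, use $D_j\beta^\star=0$ together with (2.3), (4.3) and (4.1):
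$$z_{k,j}=\frac\alpha\nu\sum_{i<k}D_j\beta_i=-\alpha\sum_{i<k}\langle a_j,G(\theta_i-\theta^\star)\rangle=\langle a_j,w_k\rangle-k\alpha\,\frac{\langle Xb_j,\epsilon\rangle}n .$$
By (4.2), (D.1), (D.6) and (3.2),
$$|z_{k,j}|\le\|c_j\|_1+\frac{2R\|a_j\|}\kappa+\sqrt2\mu\delta\bar\tau\le1-\eta+\frac{2\sqrt2}5\eta+\frac{\sqrt2}4\eta<1 .$$
Thus $\gamma_{k,j}=0$, which completes the induction and proves Theorem 2(1) for Split LBI.

Lemma 1 now applies to the actual path and gives
$$d:=\frac{\|(\beta(\bar t);\gamma_S(\bar t))-\theta^o\|_G}{\sqrt{\lambda_H}}\le\frac65\sqrt s\,\omega\,\min\Big\{1,\ 2e^{-\gamma^o_{\min}/(6\omega)}\Big\}. \tag{D.8}$$

For Split LBISS, fix $t\le\bar\tau$ and let $\alpha\to0$ with $k=\lfloor t/\alpha\rfloor$. The Euler iterates converge to $(\beta(t),\gamma(t))$, and $\lambda'\to\lambda_H$. The identity $\gamma_{S^c}=0$ and the inequality (D.8) both pass to the limit.

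The remaining steps apply to either path. By Lemma 2, $d$ bounds each of $\|\gamma_S(\bar t)-\gamma_S^o\|$, $\|\beta(\bar t)-\beta^o\|$ and $\|D(\beta(\bar t)-\beta^o)\|$.

**Step 3: the $\ell_2$ errors.** By (D.6)–(D.8), we have $d\le\frac65\sqrt s\,\omega$ and $\|\gamma^o_S-\gamma^\star_S\|\le\frac14\sqrt s\,\omega$. Adding these proves Theorem 2(3). Lemma 3 and (D.5) give
$$\|\Delta\|\le K\big(\tfrac14\sqrt s\,\omega+2\nu\sigma\mu\big)+\sqrt{r'}\,\delta/\lambda_1 .$$
Adding $d$ proves Theorem 2(4).

Since $\hat S\subseteq S$, we have $P_{\hat S}=P_{\hat S}P_S$. Therefore
$$\|\tilde\beta-\beta^\star\|\le d+\|P_S\Delta\|+\|(I-P_{\hat S})\beta^\star\| .$$
As $I-P_{\hat S}=D_{\hat S^c}^\dagger D_{\hat S^c}$, Theorem 3(2) follows from (D.5) and (D.7).

**Step 4: the signs.** Suppose $\gamma^\star_{\min}\ge3(1+\log s)\omega$. Then $\gamma^o_{\min}\ge\gamma^\star_{\min}-\omega/4\ge3\omega\log s$, and (D.8) gives $d\le12\omega/5$. Hence
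$$\|\gamma_S(\bar t)-\gamma_S^\star\|_\infty\le d+\omega/4<3\omega\le\gamma^\star_{\min}.$$
Together with $\gamma_{S^c}(\bar t)=0$, this proves Theorem 2(2).

In particular $\hat S=S$, so $D_{S^c}\tilde\beta=0$ and $\tilde\beta-\beta^\star=P_S(\beta(\bar t)-\beta^o)+P_S\Delta$. By (D.4), (D.6) and (D.7),
$$\|D_S\tilde\beta-\gamma_S^\star\|_\infty\le\frac{\Lambda_D}{\lambda_D}\Big(d+\frac\omega4\Big)<3\,\frac{\Lambda_D}{\lambda_D}\,\omega .$$
Under the hypothesis of Theorem 3(1), the right side is at most $\gamma^\star_{\min}$, so the signs agree. ∎

## References

Brézis, H., 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.

Burger, M., Gilboa, G., Moeller, M., Eckardt, L., Cremers, D., 2016. Spectral decompositions using one-homogeneous functionals. arXiv:1601.02912.

Diakonikolas, J., Wang, P., 2021. Potential function-based framework for making the gradients small in convex and min-max optimization. arXiv:2101.12101.

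Huang, C., Sun, X., Xiong, J., Yao, Y., 2016. Split LBI: an iterative regularization path with structural sparsity. *Advances in Neural Information Processing Systems* 29.

[HSXY] Huang, C., Sun, X., Xiong, J., Yao, Y., 2017. Boosting with structural sparsity: a differential inclusion approach. arXiv:1704.04833.

Huang, C., Yao, Y., 2018. A unified dynamic approach to sparse model selection. *AISTATS.* arXiv:1810.03608.

Lai, M.-J., Yin, W., 2013. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.* 6. arXiv:1201.4615.

Osher, S., Ruan, F., Xiong, J., Yao, Y., Yin, W., 2016. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.* 41. arXiv:1406.7728.

Paik, S., Zhou, K., Telgarsky, M., Tibshirani, R. J., 2025. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

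Tibshirani, R. J., Taylor, J., 2011. The solution path of the generalized lasso. *Ann. Statist.* 39.

Vaiter, S., Peyré, G., Dossal, C., Fadili, J., 2013. Robust sparse analysis regularization. *IEEE Trans. Inform. Theory* 59. arXiv:1109.6222.

Vaškevičius, T., Kanade, V., Rebeschini, P., 2020. The statistical complexity of early-stopped mirror descent. arXiv:2002.00189.

Wainwright, M. J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Yin, W., 2010. Analysis and generalizations of the linearized Bregman method. *SIAM J. Imaging Sci.* 3.

Yin, W., Osher, S., Goldfarb, D., Darbon, J., 2008. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.* 1.
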